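# A Short Analysis of the Matoušek–Sharir–Welzl Algorithm in Pivot Form

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Finschi's theorem on **MSWPivot**, the pivot form of the randomized algorithm of Matoušek, Sharir, and Welzl. The theorem concerns linear programs with $d$ nonnegative variables and $n-d$ further inequalities, enclosed in a symbolic bounding box. It states that the algorithm is finite and correct, and that its expected running time in the unit cost model is at most $e^{4\sqrt{d\ln(n-d+1)}}\cdot O(dn)$. Neither feasibility nor nondegeneracy is assumed. The original proof quotes the solution of a recurrence in two parameters. We replace this step by an explicit weight which each call shares out among its recursive calls. One telescoping sum shows that the expected shares add up to at most one.

## 1 Introduction

We consider linear programs

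$$\max c^Tx \ \text{ subject to }\ Ax\le b,\ x\ge 0, \tag{LP}$$

where $A\in\mathbb R^{(n-d)\times d}$, $b\in\mathbb R^{n-d}$, $c\in\mathbb R^d$, and $n\ge d\ge1$. An arithmetic operation, a comparison, and a uniform random choice from a list are each charged one unit of time.

Following Seidel's randomized algorithm [8], Sharir and Welzl [9] proposed a recursive method for the abstract class of LP-type problems. In 1992 Kalai [5] and Matoušek, Sharir, and Welzl [6] obtained subexponential bounds for linear programming, the latter by a new analysis of that method. The duality between the two approaches is explained by Goldwasser [4]. Finschi [2] turned the method into a dual simplex algorithm, **MSWPivot**, which handles degenerate, infeasible, and unbounded programs by means of a lexicographic objective and a symbolic bounding box. His main result [2, Theorem 13] is that the subexponential bound remains valid.

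Finschi's proof relates dictionaries to an LP-type problem and derives the recurrence

$$\beta(\ell,r)\le\beta(\ell,r-1)+\frac1r\sum_{m=1}^{\min\{\ell,r\}}\bigl(1+\beta(\ell-m,r)\bigr)$$

for the worst expected number of pivots. For its solution he refers to [6]. The journal version [7] solves the recurrence by generating functions and obtains a sharper estimate. On combinatorial cubes only one parameter remains, and Gärtner [3] gave a short solution for that case. Zwick [10] recently bounded a related recurrence for non-binary cubes by induction, using a function defined through a differential equation. These last two analyses do not cover general linear programs.

Our aim is a proof of Finschi's theorem which is short and quotes no other result. The main simplification is Lemma 8. A call with $r$ variables to choose from receives a weight depending on a free parameter $t>0$. Its first recursive call needs at most the fraction $r/(r+t)$ of this weight, and its second needs on average at most the remaining fraction $t/(r+t)$. The verification uses only $1+x\le e^x$ and a telescoping sum. It involves no generating function, no asymptotic estimate, and no distinction between ranges of $d$ and $n$. We also argue directly with dictionaries, so that the LP-type axioms and the transformation to them are not needed.

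The other ingredients are known ideas, which we prove in the form required. The algorithm and the box are those of [2]. The pivot search, which is specified but not written out there, is the dual form of the lexicographic ratio test of Dantzig, Orden, and Wolfe [1]. Lemma 7 is the ranking argument of [5, 6], expressed with the hidden dimension of [6, 9] and the dual of Kalai's active facets. The shape of our weight, an exponential in one parameter times a product over the other, is also the shape suggested by the generating function approach of [7]. We have not compared our estimate with the calculation in the conference version [6].

## 2 Linear Programs in a Lexicographic Bounding Box

Let $X=\{1,\dots,d\}$ and $Y=\{d+1,\dots,n\}$. We regard the variables

$$(\xi_1,\dots,\xi_d):=x,\qquad(\xi_{d+1},\dots,\xi_n):=b-Ax,\qquad \xi_{n+1}:=c^Tx$$

as affine functions of $x\in\mathbb R^d$. For a large parameter $L$, the *bounds* of a variable are $0\le\xi_i\le L^i$ if $i\in X$, and $0\le\xi_i$ if $i\in Y$. For $M\subseteq X\cup Y$, let $G(M)$ be the set of all bounds of the variables in $M$.

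Vectors are always compared lexicographically. A point is *optimal* for a set of bounds if it satisfies them and, among all such points, maximizes

$$\varphi(x):=(c^Tx,x_1,\dots,x_d).$$

Since $\varphi$ is injective, there is at most one optimal point.

### 2.1 Dictionaries

**Definition 1 (Dictionary)** *Let $N\subseteq X\cup Y$ be a set of $d$ indices such that the $\xi_j$, $j\in N$, are affine coordinates on $\mathbb R^d$. A* dictionary $D$ with nonbasis $N=N(D)$ *consists of the coefficients in the identities*

$$\xi_i=D_{i0}+\sum_{j\in N}D_{ij}\xi_j\qquad(i\in\{1,\dots,n+1\}\setminus N),$$

*together with a flag for each $j\in N$ which selects one bound $h_j$ of $\xi_j$. We write $F(D):=\{h_j\mid j\in N\}$, denote by $x(D)$ the point where these bounds are tight, and put $v(D):=\varphi(x(D))$.*

*A variable $i\in X\cup Y$ is* violated by $D$ *if $x(D)$ fails one of its bounds. This bound is then denoted by $h_i$.*

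The coefficients $D_{ij}$ do not depend on $L$. The numbers $\xi_i(x(D))$, and $L^i-\xi_i(x(D))$ for $i\in X$, are polynomials in $L$ of degree at most $d$ whose coefficients can be read from $D$. There are finitely many dictionaries, so there is an $L_0\ge1$ such that each of these polynomials has constant sign for $L\ge L_0$.

We fix an arbitrary real $L\ge L_0$ for the analysis. The algorithm does not need its value, because a violation test only inspects leading coefficients, in time $O(d)$. Variables in $N$ are never violated.

### 2.2 Optimality and Pivot Search

For $j\in N$ let $s_j$ be the slack of $h_j$, that is, $\xi_j$ or $L^j-\xi_j$. The $s_j$ are affine coordinates with origin $x(D)$, so

$$\varphi=v(D)-\sum_{j\in N}s_jp_j \tag{1}$$

for certain vectors $p_j\in\mathbb R^{d+1}$. These are linearly independent because $\varphi$ is injective. Up to sign, each entry of $p_j$ is $0$, $1$, or an entry of column $j$ of $D$. Thus $p_j$ is independent of $L$ and is available in time $O(d)$.

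**Definition 2 (Dual Feasibility)** *A dictionary is* dual feasible *if $p_j>0$ for all $j\in N$. We denote by $\mathcal D(M)$ the finite set of dual feasible dictionaries with $N(D)\subseteq M$.*

The bounds $F(D)$ describe the orthant $s_j\ge0$, $j\in N$. By (1), $D$ is therefore dual feasible if and only if $x(D)$ is optimal for $F(D)$.

**Lemma 3 (Pivot Search)** *Let $D$ be dual feasible and let $i$ be violated by $D$. In time $O(d^2)$, and independently of $L$, one can either*

*(i) establish that $F(D)\cup\{h_i\}$ is infeasible, or*

*(ii) find the unique $j\in N$ such that exchanging $h_j$ for $h_i$ gives a dictionary $\tilde D$ with $x(\tilde D)$ optimal for $F(D)\cup\{h_i\}$.*

*In case (ii), $\tilde D$ is dual feasible and $v(\tilde D)<v(D)$.*

**Proof:** The slack of $h_i$ has the form $s_i=-\delta+\sum_{l\in N}a_ls_l$ with $\delta>0$ and $a_l=\pm D_{il}$. If no $a_l$ is positive, we are in case (i).

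Otherwise choose, among the indices with $a_j>0$, the one with the smallest vector $p_j/a_j$. This takes time $O(d^2)$, and linear independence excludes ties. Eliminating $s_j$ from (1) gives

$$\varphi=\Bigl(v(D)-\delta\,\frac{p_j}{a_j}\Bigr)-s_i\,\frac{p_j}{a_j}-\sum_{l\in N\setminus\{j\}}s_l\Bigl(p_l-a_l\frac{p_j}{a_j}\Bigr).$$

The vector $p_j/a_j$ is positive. So is each $p_l-a_lp_j/a_j$, trivially if $a_l\le0$ and by the choice of $j$ if $a_l>0$. Hence $\tilde D$ is dual feasible and $v(\tilde D)<v(D)$.

At $x(\tilde D)$ we have $s_j=\delta/a_j>0$, so this point is also optimal for $F(\tilde D)\cup\{h_j\}=F(D)\cup\{h_i\}$. Any other exchange keeps $s_j=0$ and therefore misses the optimal point. ■

Computing $\tilde D$ from $D$ by substitution is the *pivot* on $(i,j)$. It takes time $O(dn)$.

## 3 The Algorithm in Pivot Form

We restate the algorithm of [2], with Lemma 3 providing its subroutine **MSWFindPivot**.

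**Algorithm MSWPivot**$(M,D)$:

*Input:* A set $M\subseteq X\cup Y$ and a dictionary $D\in\mathcal D(M)$.

*Output:* A pair $(\bar D,u)$ with $\bar D\in\mathcal D(M)$. Either $u=n+1$ and $x(\bar D)$ is optimal for $G(M)$, or $u\in M$ is violated by $\bar D$ and $F(\bar D)\cup\{h_u\}$ is infeasible.

1. If $M=N(D)$, return $(D,n+1)$.
2. Choose $i\in M\setminus N(D)$ uniformly at random, and let $(\hat D,u):=$ **MSWPivot**$(M\setminus\{i\},D)$. *(first call)*
3. If $u\ne n+1$, or if $i$ is not violated by $\hat D$, return $(\hat D,u)$.
4. Apply the pivot search to $\hat D$ and $i$. In case (i), return $(\hat D,i)$.
5. In case (ii), pivot to obtain $\tilde D$ and return **MSWPivot**$(M,\tilde D)$. *(second call)*

For the whole program one starts with $M=X\cup Y$ and $N=X$, flagging the lower bound of $x_j$ if $c_j<0$ and the upper bound otherwise. With $e_j$ the $j$th unit vector, $p_j$ is $-(c_j,e_j)$ in the first case and $(c_j,e_j)$ in the second. This dictionary is thus dual feasible.

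**Lemma 4 (Correctness)** *If a call with $D\in\mathcal D(M)$ terminates, its output is as specified.*

**Proof:** We use induction on the number of calls made. The first call has a valid input, so its output is correct. By Lemma 3 the same then holds for the second call, if there is one.

A dictionary $\bar D$ returned with $n+1$ in step 1 or 3 violates no variable of $M$. Its point is optimal for $F(\bar D)\subseteq G(M)$, and hence for $G(M)$. The output in step 4 is correct by Lemma 3. In the remaining cases we pass on either a certificate of infeasibility or the output of a call with the same $M$. ■

## 4 Analysis of MSWPivot

We first attach two integers to each call and see how they change in the recursion. We then combine them into a weight which bounds the expected number of pivots.

### 4.1 Active Variables

**Definition 5 (Active Variable)** *For $i\in M$ let*

$$w_M(i):=\min\{v(D')\mid D'\in\mathcal D(M\setminus\{i\})\},$$

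*where $\min\emptyset=+\infty$. The variable $i$ is* active *for the input $(M,D)$ if $w_M(i)\le v(D)$.*

**Definition 6 (Parameters of a Call)** *For an input $(M,D)$ let $r:=|M|-d$, and let the* hidden dimension *$k$ be the number of active variables in $N(D)$.*

Clearly $0\le k\le d$ and $0\le r\le n-d$. Every $i\in M\setminus N(D)$ is active, as the choice $D'=D$ shows. So there are exactly $k+r$ active variables.

**Lemma 7 (Ranking)** *Number the elements of $M\setminus N(D)$ so that $w_M(i_1)\ge\dots\ge w_M(i_r)$, and suppose that step 2 chooses $i_m$. Then the first call has hidden dimension at most $k$. The second call, if it is made, has hidden dimension at most $k-m$.*

**Proof:** The first call has the same dictionary, and shrinking $M$ can only increase the minima $w_M(i)$. So no variable becomes active.

If the second call is made, then $x(\hat D)$ satisfies $G(M\setminus\{i_m\})$ by Lemma 4. For every $D'\in\mathcal D(M\setminus\{i_m\})$ it therefore satisfies $F(D')$, which implies $v(\hat D)\le v(D')$. With Lemma 3 we obtain

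$$v(\tilde D)<v(\hat D)\le w_M(i_m)\le\dots\le w_M(i_1)\le v(D).$$

Thus, in passing from $(M,D)$ to $(M,\tilde D)$, no variable becomes active and $i_1,\dots,i_m$ cease to be active. Hence $k+r$ drops by at least $m$, while $r$ is unchanged. ■

In particular $k+r$ decreases with every recursive call. The recursion tree is therefore a binary tree of depth at most $k+r\le n$, and the algorithm terminates.

### 4.2 The Weight of a Call

Let $\lambda$ be the number of leaves of the recursion tree. The leaves are the calls with $r=0$. A call has two children exactly when it pivots, so the total number of pivots is $\lambda-1$.

**Lemma 8 (Weight Bound)** *For every real $t>0$ and every input with parameters $k$ and $r$,*

$$\mathbb E[\lambda]\le W(k,r):=e^{2k/t}\prod_{j=1}^r\Bigl(1+\frac tj\Bigr).$$

**Proof:** We use induction on $k+r$. If $r=0$, then $\lambda=1\le W(k,0)$.

Let $r\ge1$. By Lemma 7 and induction, the expected number of leaves contributed by the first call is at most

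$$W(k,r-1)=\frac r{r+t}\,W(k,r).$$

Now condition on the choice of $i_m$ and on the entire run of the first call. The second call, if it is made, uses fresh random choices. By Lemma 7 and induction it contributes at most $e^{-2m/t}\,W(k,r)$ leaves in expectation. The index $m$ is uniform in $\{1,\dots,r\}$, and $e^{m/t}\ge(t+m)/t$ gives

$$\frac1r\sum_{m=1}^re^{-2m/t}\;\le\;\frac1r\sum_{m=1}^r\frac{t^2}{(t+m-1)(t+m)}\;=\;\frac{t^2}r\Bigl(\frac1t-\frac1{t+r}\Bigr)\;=\;\frac t{r+t}. \tag{2}$$

The two contributions add up to at most $W(k,r)$. ■

### 4.3 The Running Time

We now obtain Theorem 13 of [2], where the bound on the number of further calls is $2^{n+d+1}-2$.

**Theorem 9 (Analysis of MSWPivot)** *Let $M\subseteq X\cup Y$, and let $D$ be a dictionary with $N(D)\subseteq M$ such that $x(D)$ is optimal for $F(D)$. Then* **MSWPivot**$(M,D)$ *makes at most $2^{n+1}-2$ further calls, and its output is correct for all $L\ge L_0$. Its expected running time is at most*

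$$e^{4\sqrt{d\ln(n-d+1)}}\cdot O(dn).$$

**Proof:** A binary tree of depth at most $n$ has at most $2^{n+1}-2$ nodes besides its root. The run does not depend on the choice of $L\ge L_0$, so Lemma 4 gives correctness for all such $L$.

Next we bound $\mathbb E[\lambda]$. If $n=d$, then $\lambda=1$. Otherwise we use $\ln(1+t/j)\le t/j\le 2t\ln\frac{j+1}j$ in Lemma 8 and get

$$\mathbb E[\lambda]\le W(d,n-d)\le\exp\Bigl(\frac{2d}t+2t\ln(n-d+1)\Bigr).$$

For $t=\sqrt{d/\ln(n-d+1)}$ the right side equals $e^{4\sqrt{d\ln(n-d+1)}}$.

It remains to show that a run takes time $O(dn)\cdot\lambda$.

- **Pivots.** There are $\lambda-1$ pivots. At most one pivot search finds infeasibility, because afterwards all pending calls return. So there are at most $\lambda$ searches. A search and a pivot together cost $O(d^2+dn)=O(dn)$.
- **Bookkeeping.** No call needs its input dictionary after step 2, so we keep a single dictionary and overwrite it. We store $M\setminus N$ in the first $r$ cells of an array. Step 2 swaps the chosen $i$ into cell $r$, the first call works on the first $r-1$ cells, and a pivot on $(i,j)$ writes $j$ into cell $r$. This takes constant time per call.
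- **Calls.** Following first calls leads from any node to a leaf. The nodes which lead to the same leaf in this way have distinct values of $r$, so there are at most $(n-d+1)\lambda$ calls. Each spends time $O(d)$ on its bookkeeping and its violation test. ■

## 5 Final Remarks

The same induction also gives the sharper exponent of [7], which is not needed for Theorem 9. Take $t=2\tau$ with a positive integer $\tau$. Since $\sum_{m\ge1}e^{-m/\tau}\le\tau$, the left side of (2) is also at most $\tau/r$. The proof of Lemma 8 therefore remains valid if the factors $1+t/j$ with $j>2\tau$ are replaced by $j/(j-\tau)$. For $r\ge2\tau$ this yields

$$\mathbb E[\lambda]\le e^{d/\tau}\binom{4\tau}{2\tau}\binom r\tau\Big/\binom{2\tau}\tau\le e^{d/\tau}\Bigl(\frac{16er}\tau\Bigr)^{\tau}.$$

If $r\ge4\sqrt d$, we may take $\tau=\bigl\lceil\sqrt{d/\ln(r/\sqrt d)}\,\bigr\rceil\le2\sqrt d$. Using $\tau\ln(\sqrt d/\tau)\le\sqrt d$, we obtain in this range

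$$\mathbb E[\lambda]\le\exp\Bigl(2\sqrt{d\ln(r/\sqrt d)}+O(\sqrt d+\ln r)\Bigr).$$

Finally, the bounding box plays no special role in Section 4. We count variables rather than constraints, so a variable with two bounds is treated exactly like a variable with one. The box serves only to provide a dual feasible dictionary from which to start.
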